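# A Short Proof of the Space Bounds for Deterministic Frequency Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $f\in\mathbb Z^n$ is built up by a stream of insertions and deletions, and an algorithm must estimate each coordinate to within $\epsilon\|f\|_p$. Ganguly determined, up to poly-logarithmic factors, the space needed by deterministic one-pass algorithms that are correct on all streams. For $\epsilon\le 1/8$, on streams whose frequencies stay bounded by $m$, such algorithms need $\Omega(n\log m)$ bits if $p\ge2$. They need $\Omega(\epsilon^{-2}n^{2-2/p}\log m)$ bits if $1\le p<2$ and $\epsilon\ge\frac12n^{1/2-1/p}$.

We give a short, self-contained proof that does not convert the algorithm into a path-independent automaton or a linear sketch. We repeat one fixed stream until the algorithm cycles, splice the cycle, and take a trace. The same argument covers every $p\ge1$ and every $0<\epsilon<1$, with a constant proportional to $(1-\epsilon)^2$.

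## 1 Introduction

A *general stream* over $[n]=\{1,\dots,n\}$ is a finite sequence $\sigma$ of updates from $\{\pm e_1,\dots,\pm e_n\}$, where $e_i$ is the $i$th unit vector. The sum of the updates is the *frequency vector* $f(\sigma)$. The *size* $|\sigma|$ is the largest value of $\|f(\sigma')\|_\infty$ over contiguous sub-sequences $\sigma'$ of $\sigma$. In the problem $\mathrm{ApproxFreq}_p(\epsilon)$, an algorithm reads $\sigma$ once and must return a vector $\hat f$ with

$$\|\hat f-f(\sigma)\|_\infty\le\epsilon\,\|f(\sigma)\|_p .\tag{1}$$

An algorithm is *total* if it meets (1) on every general stream. Its space is measured as a function of a bound $m$ on the size of the stream.

**Review of earlier proofs.** For $p=1$, the CR-precis structure of Ganguly and Majumder [4] solves the problem deterministically in $\tilde O(\epsilon^{-2})$ space, and Ganguly [2] showed that this is nearly optimal. In [3] he extended both bounds to all $p\ge1$. His lower bound has three stages.

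1. A structure theorem from [2] replaces the algorithm by a path-independent automaton, whose configurations form a quotient module of $\mathbb Z^n$.
2. A second automaton is built to remove the torsion from this quotient, at the cost of a factor 4 in $\epsilon$.
3. Trace estimates bound the rank of the quotient, separately for $p\ge2$ and for $p<2$.

The third stage has other sources as well. Nelson, Nguyễn and Woodruff [8] attribute its case $p=1$ to Gluskin, and Cohen, Dahmen and DeVore [1] use it for $p=2$.

Later work has revisited the first stage. Li, Nguyễn and Woodruff [7] extended it to randomized algorithms, and Jiang, Liu and Yu [5] gave a version for streams of polynomial length. The work closest to ours is that of Kallaugher and Price [6], who gave an explicit reduction for deterministic algorithms. They run through a sequence of vectors in one long stream and look for *loops*, which change the frequency vector but not the configuration. They quotient out these loops successively, and then construct a sketch and a recovery procedure.

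**Contributions.** We prove the theorem of [3] in the following form. Logarithms are to base 2.

**Theorem 1.** *Let $n\ge2$ and $m\ge1$ be integers, let $p\ge1$ and $0<\epsilon<1$, and put*

$$N=\min\{\,n,\ \epsilon^{-2}n^{2-2/p}\,\}.$$

*(a) Every total deterministic algorithm for $\mathrm{ApproxFreq}_p(\epsilon)$ reaches at least $(m+1)^{(1-\epsilon)^2N/4}$ configurations on streams of size at most $m$. In particular, if $\epsilon$ is at most $1/8$, or any other fixed constant below 1, the algorithm needs space*

- *$\Omega(n\log m)$ when $p\ge2$;*
- *$\Omega(\epsilon^{-2}n^{2-2/p}\log m)$ when $1\le p<2$ and $\epsilon\ge\frac12n^{1/2-1/p}$.*

*(b) Some total deterministic algorithm for $\mathrm{ApproxFreq}_p(\epsilon)$ uses $O(N\log^2n\,\log(mn))$ bits on streams of size at most $m$.*

The statement in [3] prints the threshold on $\epsilon$ with exponent $1/p-1/2$, while its proof uses $1/2-1/p$. We take the smaller threshold, which covers both. Some upper limit on $\epsilon$ is necessary, because $\hat f=0$ satisfies (1) when $\epsilon\ge1$.

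The simplification is Lemma 1, which replaces the first two stages above, including the structure theorem. It draws on two known ideas. Passing to a configuration that recurs under zero-frequency streams comes from [2, 7]. Inserting loops is the pumping argument for finite automata, used in this setting in [6].

What we add is the choice of a single periodic stream that visits every point of a box. This puts all the collisions on one cycle. Each collision then gives two loops of opposite frequency, and all these loops are based at the same configuration. They can therefore be combined freely, and no second algorithm has to be constructed or proved correct.

Lemma 2 is the known trace argument, arranged to handle all $p$ at once. The upper bound is also known, and we prove it for completeness.

**Organization.** Section 2 fixes the notation for automata. Section 3 proves part (a) of Theorem 1, and Section 4 proves part (b).

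## 2 Review: Stream Automata

We use only the definitions from [2, 3]. A deterministic algorithm $A$ has a set of configurations, possibly infinite, with an initial configuration $o$. Reading a stream $\sigma$ takes it from a configuration $s$ to a configuration $s\oplus\sigma$. Writing concatenation as juxtaposition, we have

$$s\oplus\sigma\sigma'=(s\oplus\sigma)\oplus\sigma',\qquad f(\sigma\sigma')=f(\sigma)+f(\sigma').$$

The answer returned in configuration $s$ is $\psi(s)\in\mathbb R^n$. Let

$$C_m(A)=\{\,o\oplus\sigma:\ |\sigma|\le m\,\}.$$

The memory of $A$ must distinguish these configurations, so $A$ needs $\Omega(\log|C_m(A)|)$ bits on streams of size at most $m$.

If every prefix of $\sigma$ has its frequency vector in $\{0,\dots,m\}^n$, then $|\sigma|\le m$. Our lower bound counts only configurations reached by such streams. It therefore also holds when size is defined by prefixes, as in [2]. As in [3], correctness is used on streams of unrestricted length and size.

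## 3 Lower Bounds for $\mathrm{ApproxFreq}_p$

Call a vector $w\in\mathbb R^n$ *flat* if $\|w\|_\infty\le\epsilon\|w\|_p$, and call a subspace flat if all its vectors are flat. Scalar multiples and limits of flat vectors are flat. We first show that an algorithm with few configurations yields a flat subspace of small codimension.

**Lemma 1.** *Let $A$ be a total deterministic algorithm for $\mathrm{ApproxFreq}_p(\epsilon)$ with $C_m(A)$ finite. Then there is a flat subspace $W\subseteq\mathbb R^n$ whose codimension $k$ satisfies $|C_m(A)|\ge(m+1)^k$.*

*Proof.* Let $B=\{0,\dots,m\}^n$. Let $\tau$ be the stream that, for each $x\in B$ in turn, inserts $x$ one unit at a time and then deletes it. Then $f(\tau)=0$, and the frequency vectors of the prefixes of $\tau$ are exactly the points of $B$. So $A$ stays in the finite set $C_m(A)$ while reading $\tau\tau\tau\cdots$. Hence there are $a\ge0$, $b\ge1$ and a configuration $s$ with

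$$s=o\oplus\tau^a,\qquad s\oplus\tau^b=s .$$

*Loops at $s$ are flat.* The set

$$L=\{\,f(\sigma):\ s\oplus\sigma=s\,\}$$

contains $0$ and is closed under addition. Let $z\in L$ be nonzero and let $t$ be a positive integer. Reading $\tau^a$ and then $t$ copies of a loop of frequency $z$ gives total frequency $tz$ and ends in $s$. By (1), $\|\psi(s)/t-z\|_\infty\le\epsilon\|z\|_p$. Letting $t\to\infty$ shows that $z$ is flat.

*Collisions give loops at $s$.* For each $x\in B$, cut the cycle as $\tau^b=\alpha_x\beta_x$ with $f(\alpha_x)=x$, so that $f(\beta_x)=-x$. Put $c(x)=s\oplus\alpha_x\in C_m(A)$. If $c(x)=c(y)$, then

$$s\oplus\alpha_x\beta_y=s\oplus\alpha_y\beta_y=s,$$

and so $x-y\in L$. Thus $L$ contains the set

$$G=\{\,x-y:\ x,y\in B,\ c(x)=c(y)\,\}.$$

Since $G=-G$, all integer combinations of $G$ lie in $L$ and are flat. By scaling, the rational combinations are flat, and by taking limits, so are the real ones. Hence $W=\operatorname{span}_{\mathbb R}G$ is flat.

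*Counting.* Extend a basis of $W$ to a basis of $\mathbb R^n$ by adding $k$ unit vectors $e_i$, $i\in I$. No nonzero vector supported on $I$ lies in $W$, so none lies in $G$. Therefore $c$ is injective on the $(m+1)^k$ points of $B$ supported on $I$. ∎

It remains to show that the codimension of a flat subspace cannot be small.

**Lemma 2.** *If $p\ge1$ and $0<\epsilon<1$, every flat subspace $W\subseteq\mathbb R^n$ has codimension $k\ge(1-\epsilon)^2N/4$.*

*Proof.* Let $P$ be the orthogonal projection onto $W^\perp$, and put $r=\sqrt{k/n}$. Since $\sum_i\|Pe_i\|_2^2=\operatorname{trace}P=k$, there is an $i$ for which $v=Pe_i$ has $\|v\|_2\le r$.

Put $D=\max\{1,n^{1/p-1/2}\}$. Then $\|v\|_p\le Dr$, by Hölder's inequality when $p<2$ and by monotonicity of the norms when $p\ge2$. The vector $e_i-v$ lies in $W$ and is therefore flat, so

$$1-r\ \le\ \|e_i-v\|_\infty\ \le\ \epsilon\,\|e_i-v\|_p\ \le\ \epsilon\,(1+Dr).$$

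This gives $r\ge(1-\epsilon)/(1+\epsilon D)$, and hence

$$k=nr^2\ \ge\ \frac{(1-\epsilon)^2}{4}\cdot\frac{n}{\max\{1,\epsilon D\}^2}\ =\ \frac{(1-\epsilon)^2}{4}\,N .\qquad ∎$$

*Proof (of Theorem 1(a)).* If $C_m(A)$ is infinite, there is nothing to prove. Otherwise, Lemmas 1 and 2 give

$$\log|C_m(A)|\ \ge\ \tfrac14(1-\epsilon)^2\,N\log(m+1).$$

If $p\ge2$, then $N=n$. If $1\le p<2$ and $\epsilon\ge\frac12n^{1/2-1/p}$, then $\epsilon^{-2}n^{2-2/p}\le4n$, so $N\ge\frac14\epsilon^{-2}n^{2-2/p}$. ∎

## 4 Upper Bound

As in [3], we reduce to the case $p=1$. For that case we use the Reed–Solomon variant of CR-precis from [8], whose matrix goes back to Kautz and Singleton.

**Lemma 3.** *Let $n\ge2$, $p\ge1$ and $0<\epsilon<1$. Put $\delta=\epsilon n^{1/p-1}$ and $d=\lceil\log n/\log(2/\delta)\rceil$. There is a total deterministic algorithm for $\mathrm{ApproxFreq}_p(\epsilon)$ that uses $O(d^2\epsilon^{-2}n^{2-2/p}\log(mn))$ bits on streams of size at most $m$.*

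*Proof.* By Bertrand's postulate there is a prime $q$ with $2d/\delta\le q\le4d/\delta$. Then $q^d\ge n$. For $i\in[n]$, let $g_i$ be the polynomial over $\mathbb F_q$ whose coefficients are the $d$ base-$q$ digits of $i-1$. These polynomials are distinct and have degree less than $d$, so any two agree at fewer than $d$ points.

The algorithm keeps the $q^2$ integer counters

$$T[u,v]=\sum_{j:\ g_j(u)=v}f_j\qquad(u,v\in\mathbb F_q).$$

An update $\pm e_j$ adds $\pm1$ to $T[u,g_j(u)]$ for every $u$. The estimate of $f_i$ is

$$\hat f_i=\frac1q\sum_{u\in\mathbb F_q}T[u,g_i(u)]=f_i+\sum_{j\ne i}\frac{|\{u:\ g_j(u)=g_i(u)\}|}{q}\,f_j .$$

Since $\|f\|_1\le n^{1-1/p}\|f\|_p$, we obtain

$$|\hat f_i-f_i|\le\frac dq\,\|f\|_1\le\delta\,\|f\|_1\le\epsilon\,\|f\|_p .$$

On a stream of size at most $m$, no counter ever exceeds $mn$ in absolute value. The counters thus occupy $O(d^2\delta^{-2}\log(mn))$ bits, which also bounds the working space for updates and estimates. ∎

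*Proof (of Theorem 1(b)).* If $N=n$, store $f$ exactly in $O(n\log(m+1))$ bits. Otherwise $N=\epsilon^{-2}n^{2-2/p}$, and Lemma 3 gives the bound, because $\delta<1$ implies $d\le\lceil\log n\rceil$. ∎
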